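# SHARP RATES OF THE EXTRAPOLATED SIMULTANEOUS SUBGRADIENT PROJECTION METHOD FOR STRONGLY MONOTONE VARIATIONAL INEQUALITIES WITH PIECEWISE SMOOTH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A. Cegielski proved that the extrapolated simultaneous subgradient projection method converges to the solution of a Lipschitz continuous, strongly monotone variational inequality with convex inequality constraints. For methods of this type with step sizes $\lambda_k$, the known error estimates are at best of order $\sqrt{\lambda_k}$. Under Slater's condition and for regularly decreasing step sizes, we prove the estimate $O(\lambda_k^{(1+\nu)/2})$ when each constraint is a maximum of finitely many convex $C^{1,\nu}$ functions, and we show that this exponent is sharp for every $\nu\in(0,1]$. For $\nu=1$ and suitable step sizes the error is thus $O(1/k)$, without strict complementarity or linear independence of gradients. Under strict complementarity the same rate holds for second-order cone and semidefinite constraints. Finally, for $C^{1,1}$ constraints with nonzero active gradients, Cegielski's weights and bounded extrapolation, the error is $O(\lambda_k)$ if and only if the solution has Lagrange multipliers.

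*2020 Mathematics Subject Classification.* 47J25, 65K15, 90C25.

*Key words and phrases.* Variational inequality, hybrid steepest descent method, subgradient projection, extrapolation, rate of convergence.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be $\eta$-strongly monotone and $\kappa$-Lipschitz continuous. Let $c_i:\mathbb R^n\to\mathbb R$, $i\in I:=\{1,\dots,m\}$, be convex functions such that $C:=\{x: c_i(x)\le0,\ i\in I\}$ is nonempty. Then exactly one point $x^*\in C$ satisfies
$$\langle Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.$$
When the metric projection $P_C$ is expensive, $x^*$ can be approximated by the hybrid steepest descent iteration
$$x^{k+1}=T_kx^k-\lambda_kFT_kx^k\tag{1.1}$$
with quasi-nonexpansive operators $T_k$ (see [17]). Cegielski [4] took for $T_k$ the extrapolated simultaneous subgradient projections of Dos Santos [7]. He proved that the resulting *ESSP method* converges to $x^*$ whenever $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$ (see [4, Theorem 4.3]). That theorem gives no rate. Convergence theorems for (1.1) and for related outer approximation methods in Hilbert space can be found in [5, 9].

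Quantitative results for such methods require some regularity of the constraints. Wang and Bertsekas [16] obtained estimates of order $k^{-1/2}$ for stochastic constraint projection methods under linear regularity. Barros, Behling, Guigues and Santos [1] studied (1.1) with $Fx=x-x^0$ for a broad class of projection-type operators. Under a Hölder error bound with exponent $\gamma\in(0,1]$ they proved
$$\|x^k-x^*\|=O\big(\lambda_k^{\gamma/(4-2\gamma)}\big),$$
which is $O(\sqrt{\lambda_k})$ in the best case $\gamma=1$, even for half-spaces. Yao, Jolaoso, Shehu and Yao [18] proved $\|x^k-x^*\|=O(k^{-1/2})$ for a primal method which linearizes smooth constraints and solves a quadratic program in each iteration. To our knowledge, no better order is available for the ESSP method.

In this article we determine the sharp order for piecewise smooth constraints. Assume Slater's condition and the step size rule (2.3) below. Our main result, Theorem 4.3, gives
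$$\|x^k-x^*\|=O\big(\lambda_k^{(1+\nu)/2}\big)\tag{1.2}$$
if each $c_i$ is a maximum of finitely many convex $C^{1,\nu}$ functions. For $\nu=1$ the exponent is twice that of the estimates above, so the number of iterations sufficient for an error $\epsilon$ drops from $O(\epsilon^{-2})$ to $O(\epsilon^{-1})$. The theorem applies to all weights and relaxation parameters admitted in [4], and also to cyclic and intermittent controls. Under strict complementarity it covers conic constraints as well. Theorem 5.2 shows that the exponent in (1.2) is sharp and that, for conic constraints, strict complementarity cannot be omitted. For bounded extrapolation and sufficiently smooth constraints, Theorem 4.5 replaces Slater's condition by a necessary and sufficient one. All constants depend on the problem. Our comparisons do not concern methods with exact projections or dual variables, which may converge linearly.

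The square root in the usual estimates comes from a term of order $\lambda_k^2$ in the recursion for $\|x^k-x^*\|^2$. This term is really present, because the iterates may zigzag across the boundary of $C$. We measure instead the distance from $x^k$ to $x^*+\lambda_kB$, where $B$ is a convex body which absorbs the zigzagging. In the polyhedral case $B$ is the set used by Dupuis and Ishii [8] for the Skorokhod problem; see also [12] and the perceptron cycling theorem [3]. Harks [10] recently used a cycling theorem to obtain the rate $O(1/k)$, with a lower bound for two consecutive iterates, for the Frank–Wolfe method on polytopes. There the directions come from a finite set. Here the subgradients and the extrapolated directions vary over a continuum, and the feasible set is curved.

Section 2 contains the assumptions and the construction of $B$. Section 3 describes the method, Section 4 establishes the rates, and Section 5 shows that they are sharp.

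## 2. Preliminaries

We write $a_+:=\max\{a,0\}$ and denote by $d(x,X)$ the distance from $x$ to a set $X$. Standard facts of convex analysis are taken from [14]. In particular, each $c_i$ is Lipschitz continuous on bounded sets, and $\partial c_i$ has a closed graph and is bounded on bounded sets. We also use Hoffman's theorem [11]: the distance from a point to the solution set of a consistent finite system of affine inequalities is at most a constant times the largest violation at this point.

**2.1. The constraints near the solution.** Put
$$f:=Fx^*,\qquad r(x):=\max_{i\in I}c_i(x)_+,\qquad I^*:=\{i\in I:c_i(x^*)=0\}.$$
For $i\in I^*$ let $D_i:=\partial c_i(x^*)$, and let $h_i(z):=\max_{a\in D_i}\langle a,z\rangle$ be the directional derivative of $c_i$ at $x^*$. Define
$$h(z):=\max_{i\in I^*}h_i(z)_+,\qquad \varphi(t):=\max\{c_i(x^*+z)-h_i(z):i\in I^*,\ \|z\|\le t\},$$
and let $M_0$ be the largest norm of an element of $\bigcup_{i\in I^*}D_i$. Maxima over the empty set are $0$. The function $\varphi$ is nondecreasing, $\varphi(t)=o(t)$ as $t\downarrow0$, and
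$$h_i(z)\le c_i(x^*+z)\le h_i(z)+\varphi(\|z\|),\qquad i\in I^*.\tag{2.1}$$
Let $N$ be the convex cone generated by $0$ and the sets $D_i$. The inclusion $-f\in N$ means that $x^*$ has Lagrange multipliers. We consider the following conditions.

- **(SC)** (Slater's condition) There is $\bar x\in C$ with $c_i(\bar x)<0$ for every $c_i$ which is not affine.
- **(P)** Each $D_i$, $i\in I^*$, is a polytope.
- **(S)** (Strict complementarity) The vector $-f$ lies in the relative interior of $N$.

The next proposition collects standard consequences of (SC); for (i) compare [13].

**Proposition 2.1.** *Suppose that (SC) holds. Then $-f\in N$, and for every bounded set $X$ there is $K>0$ such that, for all $x\in X$,*

(i) $d(x,C)\le Kr(x)$;

(ii) *$\sum_{i\in J}t_i\le K\|\sum_{i\in J}t_ig_i\|$, where $J:=\{i:c_i(x)>0\}$, and $t_i\ge0$, $g_i\in\partial c_i(x)$ are arbitrary.*

*Proof.* The point $x^*$ minimizes $\langle f,\cdot\rangle$ on $C$, so $-f\in N$ by the Kuhn–Tucker theorem [14, Theorems 28.2 and 28.3]. Let $I_0$ be the set of indices of the affine constraints, and choose $\mu>0$ with $c_i(\bar x)\le-\mu$ for $i\notin I_0$.

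(i) Let $x'$ be the projection of $x$ onto $\{c_i\le0,\ i\in I_0\}$. By Hoffman's theorem $\|x-x'\|=O(r(x))$, hence $r(x')=O(r(x))$. By convexity, the point $x'+\frac{r(x')}{\mu+r(x')}(\bar x-x')$ belongs to $C$. This gives (i).

(ii) Put $v:=\sum_{i\in J}t_ig_i$. For $i\in J$ we have $\langle g_i,x-\bar x\rangle\ge c_i(x)-c_i(\bar x)>0$, and this number is at least $\mu$ if $i\notin I_0$. Hence $\sum_{i\in J\setminus I_0}t_i=O(\|v\|)$, and therefore $\|\sum_{i\in J\cap I_0}t_ig_i\|=O(\|v\|)$. The same strict inequalities show that $0\notin\operatorname{conv}\{\nabla c_i:i\in J\cap I_0\}$. Only finitely many such convex hulls occur, so their distances from $0$ have a positive lower bound. Thus $\sum_{i\in J\cap I_0}t_i=O(\|v\|)$ too. □

**2.2. A convex body adapted to the constraints.** The following lemma is a form of the Dupuis–Ishii condition for normal reflection [8]. We include a proof for completeness.

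**Lemma 2.2.** *Let $A\subset\mathbb R^n$ be finite and let $\rho>0$. There is a compact convex set $B\ni0$ such that, for every $z\in\mathbb R^n$ and $a\in A$, the vectors $b:=P_Bz$ and $p:=z-b$ satisfy*
$$\langle a,p\rangle>0\ \Longrightarrow\ \langle a,b\rangle\ge\rho,\qquad \langle a,p\rangle<0\ \Longrightarrow\ \langle a,b\rangle\le-\rho.$$

*Proof.* Let $\mathcal L$ be the finite family of subspaces spanned by subsets of $A$, including $\{0\}$, and put $Q_L:=\mathrm{Id}-P_L$. Choose $\mu>0$ and $\bar a>0$ such that $\|a\|\le\bar a$ for $a\in A$, and $\|Q_La\|\ge\mu$ whenever $L\in\mathcal L$ and $a\in A\setminus L$. Define numbers $\rho_j\ge0$ by
$$\rho_0:=0,\qquad\rho_{j+1}^2:=\rho_j^2+\mu^{-2}(\rho+\bar a\rho_j)^2.$$
Take $R>\rho_n$ and put
$$B:=\{b:\|Q_Lb\|^2\le R^2-\rho_{\dim L}^2\text{ for all }L\in\mathcal L\}.$$
This set is closed, convex and symmetric. The choice $L=\{0\}$ shows that $\|b\|\le R$ on $B$.

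The origin satisfies all the defining inequalities strictly. Hence $p$ is a nonnegative combination of the vectors $Q_Lb$ over those $L$ whose inequality is active at $b$. If $\langle a,p\rangle>0$, then $\langle a,Q_Lb\rangle>0$ for one such $L$, and in particular $a\notin L$. Put $j:=\dim L$, $L':=L+\mathbb Ra\in\mathcal L$ and $e:=Q_La/\|Q_La\|$. Then
$$\|P_Lb\|^2=\|b\|^2-\|Q_Lb\|^2\le\rho_j^2,\qquad \langle e,b\rangle^2=\|Q_Lb\|^2-\|Q_{L'}b\|^2\ge\rho_{j+1}^2-\rho_j^2.$$
Since $\langle e,b\rangle>0$, we obtain
$$\langle a,b\rangle=\|Q_La\|\langle e,b\rangle+\langle a,P_Lb\rangle\ge(\rho+\bar a\rho_j)-\bar a\rho_j=\rho.$$
The second implication follows by symmetry. □

**Proposition 2.3.** *Suppose that $-f\in N$ and that (P) or (S) holds. For every $\Lambda>0$ there is a compact convex set $B\ni0$ with the following property. If $\lambda>0$, $h(z)\le\Lambda\lambda$, $\|z'-z\|\le\Lambda\lambda$ and $p:=z'-P_{\lambda B}z'$, then*
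$$\langle f,p\rangle\ge\Lambda\big(h_i(z-p)-h_i(z)_+\big)_+\quad\text{for all }i\in I^*.\tag{2.2}$$

*Proof.* By homogeneity we may take $\lambda=1$. Note that $h(z')\le\Lambda(1+M_0)$.

Suppose that (P) holds. Apply Lemma 2.2 to the set $A$ of all vertices of the polytopes $D_i$, with $\rho:=\Lambda(1+M_0)$, and put $b:=P_Bz'$. If $\langle a,p\rangle>0$ for some $a\in A$, then $\langle a,z'\rangle>\langle a,b\rangle\ge\rho$, which contradicts $h(z')\le\rho$. Thus $\langle a,p\rangle\le0$ for all $a\in A$, and $-f\in N$ gives $\langle f,p\rangle\ge0$.

Now let $a$ be a vertex of $D_i$. If $\langle a,p\rangle=0$, then $\langle a,z-p\rangle\le h_i(z)$. If $\langle a,p\rangle<0$, then
$$\langle a,z-p\rangle=\langle a,b\rangle+\langle a,z-z'\rangle\le-\rho+M_0\Lambda\le0.$$
Hence $h_i(z-p)\le h_i(z)_+$, and (2.2) follows.

Suppose that (S) holds, and let $E:=\operatorname{span}N$. For some $\rho>0$ the set $\{-f+v:v\in E,\ \|v\|\le\rho\}$ lies in the convex hull of finitely many elements of $N$. Each of these elements is a nonnegative combination of vectors from the sets $D_i$. Consequently there is $K$ such that
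$$\langle f,v\rangle\ge\rho\|P_Ev\|-Kh(v)\quad\text{for all }v\in\mathbb R^n.$$
Let $B:=\{b\in E:\|b\|\le R\}$, where $\rho R\ge K\Lambda(1+M_0)+M_0\Lambda^2$. Then $P_Ep=\theta P_Ez'$ with $\theta\in[0,1)$, and $\theta>0$ only if $\|P_Ez'\|>R$. Since $f\in E$, we get
$$\langle f,p\rangle=\theta\langle f,z'\rangle\ge\theta M_0\Lambda^2.$$
The function $h_i$ is sublinear and depends only on the component in $E$. Therefore
$$h_i(z-p)=h_i\big((1-\theta)z+\theta(z-z')\big)\le h_i(z)_++\theta M_0\Lambda.$$
The last two estimates give (2.2). □

**2.3. Step sizes.** From now on the sequence $\{\lambda_k\}\subset(0,\infty)$ is nonincreasing and satisfies
$$\lim_k\lambda_k=0,\qquad\limsup_k\Big(\frac1{\lambda_{k+1}}-\frac1{\lambda_k}\Big)<\eta.\tag{2.3}$$
Examples are $\lambda_k=a/(k+b)$ with $a>1/\eta$, $b>0$, and $\lambda_k=a/(k+1)^\theta$ with $a>0$, $0<\theta<1$. A restriction of this kind is needed already without constraints: for $F=\eta\,\mathrm{Id}$ and $\lambda_k=a/(k+1)$ with $a\eta<1$, the error is of order $k^{-a\eta}$.

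Fix $0<\eta_0<\eta_1<\eta_2<\eta$ with $\eta_0$ larger than the upper limit in (2.3). Then $\sum_k\lambda_k=\infty$ and, for large $k$,
$$1\le\lambda_k/\lambda_{k+1}\le1+\eta_0\lambda_k,\qquad\lambda_k-\lambda_{k+1}\le\eta_0\lambda_k^2.\tag{2.4}$$

**Lemma 2.4.** *Let $a_k,e_k\ge0$.*

(i) *If $a_{k+1}\le(1-2\eta_1\lambda_k)a_k+\lambda_ke_k$ for large $k$, then for every $\theta\in[1,2]$*
$$\limsup_k\frac{a_k}{\lambda_k^\theta}\le\frac2{\eta_1-\eta_0}\limsup_k\frac{e_k}{\lambda_k^\theta}.$$

(ii) *If $a_{k+s}\le(1-c)a_k+O(\lambda_k^2)$ for some integer $s\ge1$ and some $c\in(0,1)$, then $a_k=O(\lambda_k^2)$.*

*Proof.* (i) By (2.4), the numbers $v_k:=a_k/\lambda_k^\theta$ satisfy, for large $k$,
$$v_{k+1}\le\big(1-(\eta_1-\eta_0)\lambda_k\big)v_k+2\lambda_ke_k/\lambda_k^\theta.$$
If $L$ exceeds the right-hand side of the asserted inequality, then eventually $(v_{k+1}-L)_+\le(1-(\eta_1-\eta_0)\lambda_k)(v_k-L)_+$. Hence $(v_k-L)_+\to0$.

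(ii) Since $\lambda_{k+s}/\lambda_k\to1$, the numbers $v_k:=a_k/\lambda_k^2$ eventually satisfy $v_{k+s}\le(1-c/2)v_k+O(1)$. Thus they are bounded. □

## 3. Extrapolated simultaneous subgradient projection method

Let $x^0\in\mathbb R^n$ and $\varepsilon\in(0,1]$. Given $x^k$, choose subgradients $g_i^k\in\partial c_i(x^k)$ and weights $\omega_i^k\ge0$ with $\sum_i\omega_i^k=1$. The displacements of the subgradient projections are
$$u_i^k:=-\frac{c_i(x^k)}{\|g_i^k\|^2}g_i^k\ \text{ if }c_i(x^k)>0,\qquad u_i^k:=0\ \text{ otherwise}.$$
They are well defined because $C\ne\emptyset$. Put
$$\bar\sigma_k:=\frac{\sum_i\omega_i^k\|u_i^k\|^2}{\|\sum_i\omega_i^ku_i^k\|^2}\ge1,$$
with $\bar\sigma_k:=1$ if the denominator vanishes. Choose $\alpha_k\in[\varepsilon,2-\varepsilon]$ and $\sigma_k\in[1,\bar\sigma_k]$, and set
$$y^k:=x^k+\alpha_k\sigma_k\sum_{i\in I}\omega_i^ku_i^k,\qquad x^{k+1}:=y^k-\lambda_kFy^k.\tag{3.1}$$
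We assume throughout that the weights satisfy the following condition.

- **(W)** There are $\delta>0$ and an integer $s\ge1$ such that, whenever $x^k\notin C$, we have $\omega_j^l\ge\delta$ for some $j\in\operatorname{Argmax}_i\|u_i^k\|$ and some $l\in\{k,\dots,k+s-1\}$.

The ESSP method of [4] is the case $s=1$, $\sigma_k=\bar\sigma_k$. Larger $s$ admits cyclic and intermittent controls. Smaller $\sigma_k$ admits partial extrapolation, as in [6].

Put $t_i^k:=\alpha_k\sigma_k\omega_i^kc_i(x^k)/\|g_i^k\|^2$ if $c_i(x^k)>0$, and $t_i^k:=0$ otherwise. Then
$$x^k-x^{k+1}=\sum_{i\in I}t_i^kg_i^k+\lambda_kFy^k.\tag{3.2}$$
We use the abbreviations
$$z^k:=x^k-x^*,\quad r_k:=r(x^k),\quad\tau_k:=\sum_it_i^k,\quad G_k:=\sum_it_i^kc_i(x^k)=\alpha_k\sigma_k\sum_i\omega_i^k\|u_i^k\|^2.$$

**Proposition 3.1.** *The sequences generated by (3.1) have the following properties.*

(i) *$\|y^k-x^k\|^2\le2G_k$, and for every $q\in\mathbb R^n$*
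$$\|y^k-q\|^2\le\|x^k-q\|^2-\varepsilon G_k+2\tau_kr(q).\tag{3.3}$$

(ii) *The sequences $\{x^k\}$ and $\{y^k\}$ are bounded. Hence $\|g_i^k\|\le M$ and $\|Fy^k\|\le M$ for some $M>0$, and*
$$G_k\ge\varepsilon\omega_i^k\|u_i^k\|^2,\qquad c_i(x^k)_+\le M\|u_i^k\|,\qquad i\in I.\tag{3.4}$$

(iii) *If $-f\in N$, then for large $k$*
$$\|z^{k+1}\|^2\le(1-2\eta\lambda_k)\|z^k\|^2-\tfrac\varepsilon4G_k+O(\lambda_kr_k+\lambda_k^2).\tag{3.5}$$

*Proof.* (i) The inequality $\sigma_k\le\bar\sigma_k$ gives $\|y^k-x^k\|^2\le\alpha_kG_k$. Expand $\|y^k-q\|^2$, using $y^k=x^k-\sum_it_i^kg_i^k$ and $\langle g_i^k,x^k-q\rangle\ge c_i(x^k)-r(q)$. Since $2-\alpha_k\ge\varepsilon$, we obtain (3.3).

(ii) By (3.3), $\|y^k-x^*\|\le\|z^k\|$. For $\lambda_k\le\eta/\kappa^2$ the operator $\mathrm{Id}-\lambda_kF$ is Lipschitz continuous with constant $1-\eta\lambda_k/2$. Thus, for large $k$,
$$\|z^{k+1}\|\le(1-\eta\lambda_k/2)\|z^k\|+\lambda_k\|f\|\le\max\{\|z^k\|,2\|f\|/\eta\}.$$
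The inequalities (3.4) follow from the definitions.

(iii) Strong monotonicity yields
$$\|z^{k+1}\|^2\le(1-2\eta\lambda_k)\|y^k-x^*\|^2-2\lambda_k\langle f,y^k-x^*\rangle+M^2\lambda_k^2.$$
Since $-f\in N$ and $h(z^k)\le r_k$, we have $-\langle f,y^k-x^*\rangle\le O(r_k)+\|f\|\sqrt{2G_k}$. Now apply (3.3) with $q=x^*$, the bound $1-2\eta\lambda_k\ge\frac12$, and $2\lambda_k\|f\|\sqrt{2G_k}\le\frac\varepsilon4G_k+O(\lambda_k^2)$. □

## 4. Convergence results

We first obtain the classical order $\sqrt{\lambda_k}$ (compare [1, 16]), together with a bound on $\tau_k$.

**Proposition 4.1.** *If (SC) holds, then $r_k+\tau_k=O(\lambda_k)$ and $\|z^k\|^2=O(\lambda_k)$.*

*Proof.* Put $d_k:=d(x^k,C)$ and $S_k:=G_k+\dots+G_{k+s-1}$. By Proposition 3.1,
$$\|x^l-x^k\|=O(\sqrt{S_k}+\lambda_k)\quad\text{for }k\le l<k+s.$$
Suppose that $x^k\notin C$, and take $j$ and $l$ from (W). Proposition 2.1(ii), applied with a single nonzero $t_i$, gives $\|g_j^k\|\ge1/K$. Hence Proposition 2.1(i) and (3.4) yield
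$$d_k\le KM\|u_j^k\|\le K^2Mc_j(x^k)=O\big(c_j(x^l)_++\|x^l-x^k\|\big)=O(\sqrt{S_k}+\lambda_k).$$
This bound is trivial if $x^k\in C$. So there is $c\in(0,\frac12)$ with $\varepsilon S_k\ge2cd_k^2-O(\lambda_k^2)$.

Inequality (3.3) with $q=P_Cx^l$ gives $\varepsilon G_l\le d_l^2$ and $d_{l+1}\le(d_l^2-\varepsilon G_l)^{1/2}+M\lambda_l$. Squaring and summing over $k\le l<k+s$, we obtain
$$d_{k+s}^2\le d_k^2-\varepsilon S_k+O(\lambda_kd_k+\lambda_k^2)\le(1-c)d_k^2+O(\lambda_k^2).$$
By Lemma 2.4(ii), $d_k=O(\lambda_k)$. Therefore $r_k=O(\lambda_k)$ and $G_k=O(\lambda_k^2)$. Proposition 2.1(ii) gives $\tau_k=O(\|y^k-x^k\|)=O(\lambda_k)$. Finally, (3.5) and Lemma 2.4(i) with $\theta=1$ give $\|z^k\|^2=O(\lambda_k)$. □

The next proposition is the key step.

**Proposition 4.2.** *Suppose that $-f\in N$, that (P) or (S) holds, that $x^k\to x^*$, and that $r_k+\tau_k=O(\lambda_k)$. Then $\|z^k\|=o(\sqrt{\lambda_k})$. If, in addition, $\varphi(t)=O(t^{1+\nu})$ as $t\downarrow0$ for some $\nu\in(0,1]$, then $\|z^k\|=O(\lambda_k^{(1+\nu)/2})$.*

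*Proof.* By (3.2) there is $\Lambda>0$ such that $h(z^k)$, $\tau_k$ and $\|z^{k+1}-z^k\|$ are all at most $\Lambda\lambda_k$. Take $B$ from Proposition 2.3, let $R:=\max_{b\in B}\|b\|$, and put
$$\Delta_k:=d(z^k,\lambda_kB).$$
Fix a large $k$, so that $t_i^k=0$ for $i\notin I^*$. Write
$$\lambda:=\lambda_k,\qquad b:=P_{\lambda B}z^{k+1},\qquad p:=z^{k+1}-b,\qquad\varphi_k:=\varphi\big((R+\Lambda)\lambda_k\big).$$
The convex function $d(\cdot,\lambda B)^2$ has gradient $2p$ at $z^{k+1}$. Hence, by (3.2),
$$\Delta_k^2\ge\|p\|^2+2\sum_it_i^k\langle g_i^k,p\rangle+2\lambda\langle Fy^k,p\rangle.\tag{4.1}$$

Let $t_i^k>0$. Then $c_i(x^k)>0$, so $c_i(x^k)\ge h_i(z^k)_+$ by (2.1). Moreover,
$$\|z^k-p\|=\|b+z^k-z^{k+1}\|\le(R+\Lambda)\lambda.$$
The subgradient inequality, (2.1), and (2.2) with $z=z^k$, $z'=z^{k+1}$ give
$$\langle g_i^k,p\rangle\ge c_i(x^k)-c_i(x^k-p)\ge h_i(z^k)_+-h_i(z^k-p)-\varphi_k\ge-\Lambda^{-1}\langle f,p\rangle-\varphi_k.$$
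We also have $\langle f,p\rangle\ge0$, by (2.2) or, if $I^*=\emptyset$, because $f=0$. Since $\tau_k\le\Lambda\lambda$, it follows that
$$\sum_it_i^k\langle g_i^k,p\rangle\ge-\lambda\langle f,p\rangle-\Lambda\lambda\varphi_k.\tag{4.2}$$

Next, the vector $y^k-(x^*+p)=\lambda Fy^k+b$ has norm at most $(M+R)\lambda$. Comparing $Fy^k$ with $F(x^*+p)$, we obtain
$$\langle Fy^k-f,p\rangle\ge\eta\|p\|^2-\kappa(M+R)\lambda\|p\|.\tag{4.3}$$
Inserting (4.2) and (4.3) into (4.1) yields
$$(1+2\eta\lambda)\|p\|^2\le\Delta_k^2+2\kappa(M+R)\lambda^2\|p\|+2\Lambda\lambda\varphi_k.$$
Because $(\lambda_{k+1}/\lambda)b\in\lambda_{k+1}B$, (2.4) gives $\Delta_{k+1}\le\|p\|+R\eta_0\lambda^2$. Consequently,
$$\begin{aligned}(1+2\eta_2\lambda)\Delta_{k+1}^2&\le\Delta_k^2+2\Lambda\lambda\varphi_k-2(\eta-\eta_2)\lambda\|p\|^2+O(\lambda^2\|p\|+\lambda^4)\\&\le\Delta_k^2+2\Lambda\lambda\varphi_k+O(\lambda^3).\end{aligned}$$
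As $(1+2\eta_2\lambda)^{-1}\le1-2\eta_1\lambda$ for small $\lambda$, we arrive at
$$\Delta_{k+1}^2\le(1-2\eta_1\lambda_k)\Delta_k^2+\lambda_k\,O(\varphi_k+\lambda_k^2).$$
We always have $\varphi_k=o(\lambda_k)$, so Lemma 2.4(i) with $\theta=1$ gives $\Delta_k^2=o(\lambda_k)$. If $\varphi(t)=O(t^{1+\nu})$, the choice $\theta=1+\nu$ gives $\Delta_k^2=O(\lambda_k^{1+\nu})$. It remains to note that $\|z^k\|\le\Delta_k+R\lambda_k$. □

We can now state the main theorem.

**Theorem 4.3.** *Let $\{x^k\}$ be generated by (3.1), with nonincreasing step sizes satisfying (2.3) and weights satisfying (W). Suppose that (SC) holds, together with at least one of (P) and (S). Then:*

(i) $\|x^k-x^*\|=o(\sqrt{\lambda_k})$.

(ii) *If $\varphi(t)=O(t^{1+\nu})$ as $t\downarrow0$, where $\nu\in(0,1]$, then*
$$\|x^k-x^*\|=O\big(\lambda_k^{(1+\nu)/2}\big).$$

(iii) *If $\varphi(t)=O(t^2)$ and $Fx^*\ne0$, then the error is exactly of order $\lambda_k$, in the sense that*
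$$\|Fx^*\|\le\liminf_k\frac{\|z^k\|+\|z^{k+1}\|}{\lambda_k}\le\limsup_k\frac{\|z^k\|+\|z^{k+1}\|}{\lambda_k}<\infty.$$

*Proof.* Propositions 2.1, 4.1 and 4.2 give (i), (ii) and the upper bound in (iii). For the lower bound, observe that $\|y^k-x^*\|\le\|z^k\|$. Hence $Fy^k\to f$ and
$$\lambda_k\|Fy^k\|=\|y^k-x^{k+1}\|\le\|z^k\|+\|z^{k+1}\|.\tag{4.4}$$
This completes the proof. □

Inequality (4.4) holds for arbitrary step sizes. Thus, if $Fx^*\ne0$ and $\sum_k\lambda_k=\infty$, the errors are not summable. In particular, no step size rule admitted in [4] gives a rate $O(k^{-\beta})$ with $\beta>1$.

**Corollary 4.4.** *Suppose that (SC) and (W) hold.*

(a) *If, near $x^*$, each $c_i$ is a maximum of finitely many convex functions with $\nu$-Hölder continuous gradients, then (1.2) holds.*

(b) *Suppose that (S) holds and that each $c_i$ is either as in (a) with $\nu=1$, or the Euclidean norm of an affine map plus an affine function, or the largest eigenvalue of a symmetric matrix depending affinely on $x$. Then $\|x^k-x^*\|=O(\lambda_k)$.*

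*In particular, for $\lambda_k=a/(k+b)$ with $a>1/\eta$ and $b>0$, the error is $O(1/k)$ in case (a) with $\nu=1$ and in case (b).*

*Proof.* In case (a), $D_i$ is the convex hull of the gradients of the pieces active at $x^*$. Hence (P) holds, and Taylor's formula gives $\varphi(t)=O(t^{1+\nu})$.

In case (b) it suffices to check that $\varphi(t)=O(t^2)$. The norm of an affine map is smooth near $x^*$ unless the map vanishes at $x^*$, and then its first-order expansion is exact. For the largest eigenvalue we use the classical expansion
$$\lambda_{\max}(X+H)=\lambda_{\max}(X)+\lambda_{\max}(Q^\top HQ)+O(\|H\|^2),$$
where the columns of $Q$ form an orthonormal basis of the leading eigenspace of $X$ (see [15]). □

For example, take $Fx=x-x^0$, affine constraints, the cyclic control, $\alpha_k=1$ and $\lambda_k=2/(k+2)$. Then (3.1) is the Halpern–Lions–Wittmann–Bauschke method [2], and Corollary 4.4 shows that it approaches $P_Cx^0$ at the rate $O(1/k)$ for every nonempty polyhedron $C$.

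If the extrapolation is bounded, we can say exactly when the order $\lambda_k$ is attained. The hypotheses on the constraints in the next theorem hold, in particular, for $C^{1,1}$ functions with $\nabla c_i(x^*)\ne0$, $i\in I^*$. Slater's condition is not assumed.

**Theorem 4.5.** *Suppose that (P) holds, that $\varphi(t)=O(t^2)$, and that $0\notin D_i$ for $i\in I^*$. Let $\{x^k\}$ be generated by (3.1), with nonincreasing step sizes satisfying (2.3), with $s=1$ in (W), and with $\sup_k\sigma_k<\infty$. Then*
$$\|x^k-x^*\|=O(\lambda_k)\quad\Longleftrightarrow\quad-Fx^*\in N.$$

*Proof.* We start with an observation used in both directions. If $x^k\to x^*$, then for large $k$ only constraints from $I^*$ are violated, and their subgradients $g_i^k$ stay away from $0$. Since $\sigma_k$ is bounded, this gives
$$\tau_k=O(r_k).\tag{4.5}$$

Suppose that $-f\in N$. By (W) and (3.4),
$$G_k\ge\varepsilon\delta M^{-2}r_k^2.\tag{4.6}$$
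Hence in (3.5) the term $O(\lambda_kr_k)$ is at most $\frac\varepsilon4G_k+O(\lambda_k^2)$. Lemma 2.4(i) gives $\|z^k\|^2=O(\lambda_k)$, so (4.5) holds and $\varphi(\|z^k\|)=O(\lambda_k)$.

Let $T:=\{z:h(z)=0\}$, which is a polyhedral cone, and put $d_k:=d(z^k,T)$. Hoffman's theorem and (2.1) give, for large $k$,
$$d_k=O(h(z^k))=O(r_k),\qquad r_k\le M_0d_k+O(\lambda_k).\tag{4.7}$$
Put $q:=x^*+P_Tz^k$. Since $\|P_Tz^k\|\le\|z^k\|$, (2.1) gives $r(q)=O(\lambda_k)$. By (3.3) and (4.5)–(4.7), there is $c\in(0,\frac12)$ such that
$$d(y^k-x^*,T)^2\le d_k^2-\varepsilon G_k+O(\lambda_kr_k)\le(1-2c)d_k^2+O(\lambda_k^2).$$
As $\|x^{k+1}-y^k\|\le M\lambda_k$, it follows that $d_{k+1}^2\le(1-c)d_k^2+O(\lambda_k^2)$. Lemma 2.4(ii), (4.7) and (4.5) yield $r_k+\tau_k=O(\lambda_k)$. Proposition 4.2 now gives $\|z^k\|=O(\lambda_k)$.

Conversely, suppose that $\|z^k\|=O(\lambda_k)$. Then $r_k=O(\lambda_k)$, so $\tau_k\le\Lambda\lambda_k$ for some $\Lambda$, by (4.5). The set $Q:=\Lambda\operatorname{conv}(\{0\}\cup\bigcup_{i\in I^*}D_i)$ is a compact convex subset of $N$. By (3.2), the vectors $v^k:=(x^k-x^{k+1})/\lambda_k$ are bounded, and all their cluster points lie in $f+Q$.

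If $-f\notin N$, then $0\notin f+Q$. By separation there is a vector $e$ with $\langle e,v^k\rangle\ge1$ for large $k$. Since $\sum_k\lambda_k=\infty$, we get $\langle e,x^k\rangle\to-\infty$, a contradiction. □

**Example 4.6.** Unbounded extrapolation can be strictly faster than any bounded one. In $\mathbb R^2$ let $c_1(x)=x_1^2+x_2$, $c_2(x)=x_1^2-x_2$ and $Fx=x-(1,0)$. Then $x^*=0$ and $-f=(1,0)\notin N$. By Theorem 4.5, no run with $s=1$ and bounded $\sigma_k$ has error $O(\lambda_k)$.

Now take equal weights, $\alpha_k=1$, $\sigma_k=\bar\sigma_k$, $\lambda_0\le1$ and $x^0=(1,0)$. At $x^k=(a,0)$ with $a>0$ one finds $\bar\sigma_k=1+1/(4a^2)$ and $y^k=(a/2,0)$. Thus $x^{k+1}=\big((1-\lambda_k)a/2+\lambda_k,\,0\big)$, and the error of this run is $O(\lambda_k)$.

## 5. Sharpness of the estimates

Let $\psi:\mathbb R^2\to\mathbb R$ be convex, with $\psi(0)=0$ and $0\in\partial\psi(0)$. Suppose that every subgradient of $\psi$ has norm at most $2$ and has the form $(-\xi,\zeta)$ with $\xi\ge0$. For $\theta\in(0,\frac12)$ consider in $\mathbb R^3$, with standard basis $\mathbf e_1,\mathbf e_2,\mathbf e_3$, the problem given by
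$$Fx=x-\mathbf e_2-\mathbf e_3,\qquad c_1(x)=x_2,\qquad c_2(x)=x_3+\theta\psi(x_1,x_2).\tag{5.1}$$
Condition (SC) holds with $\bar x=(0,-1,-1)$. Moreover $x^*=0$, because $\mathbf e_2\in\partial c_1(0)$ and $\mathbf e_3\in\partial c_2(0)$.

Throughout this section we run the original ESSP method with $\omega_1^k=\omega_2^k=\frac12$, $\alpha_k=1$ and $\sigma_k=\bar\sigma_k$. The starting point satisfies $x_1^0\ge0$, and $\{\lambda_k\}$ is any nonincreasing sequence satisfying (2.3) with $\eta=1$ and $\lambda_0\le\frac12$.

**Lemma 5.1.** *There is an absolute constant $\theta\in(0,\frac12)$ with the following property. Let $\beta,c>0$, and suppose that for all sufficiently small $\lambda>0$*
$$0\le u\le c\lambda^\beta,\quad\tfrac12\lambda\le v\le2\lambda,\quad(-\xi,\zeta)\in\partial\psi(u,v)\quad\Longrightarrow\quad\xi\ge c\lambda^\beta.\tag{5.2}$$
*Then $\liminf_kx_1^k/\lambda_k^\beta>0$.*

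*Proof.* In this proof the constants in $O(\cdot)$ are absolute and $\theta$ is small. We have $g_1^k=\mathbf e_2$ and $g_2^k=\mathbf e_3+O(\theta)$. Hence $\bar\sigma_k=2+O(\theta)$ if $x^k\notin C$, and in all cases $t_i^k=(1+O(\theta))c_i(x^k)_+$. By Proposition 4.1, $Fy^k\to-\mathbf e_2-\mathbf e_3$. So (3.2) and the Lipschitz continuity of $\psi$ give, for large $k$ and $i=1,2$,
$$c_i(x^{k+1})=\min\{c_i(x^k),0\}+\lambda_k+O\big(\theta(r_k+\lambda_k)\big).$$
Fix $\theta$ so that the last term has modulus at most $(r_k+\lambda_k)/10$ and $t_i^k\ge\frac23c_i(x^k)_+$.

Then $r_{k+1}\le(r_k+11\lambda_k)/10$, whence $\limsup_kr_k/\lambda_k\le11/9$. Thus, for large $k$,
$$\min\{c_i(x^k),0\}+\tfrac34\lambda_k\le c_i(x^{k+1})\le\tfrac54\lambda_k.$$
Since $\sum_k\lambda_k=\infty$, both constraints are eventually violated in every iteration. Using (2.4) we conclude that, for large $k$,
$$\tfrac34\lambda_k\le c_i(x^k)\le2\lambda_k\quad(i=1,2),\qquad t_2^k\ge\tfrac12\lambda_k.$$

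Let $-\theta\xi_k$ be the first coordinate of $g_2^k$. Then
$$x_1^{k+1}=(1-\lambda_k)(x_1^k+\theta t_2^k\xi_k),$$
so $x_1^k\ge0$ for all $k$. Put $c':=\theta c/8$ and let $k$ be large. If $x_1^k\le c'\lambda_k^\beta$, then (5.2) gives
$$x_1^{k+1}-x_1^k\ge-c'\lambda_k^{1+\beta}+\tfrac14\theta c\lambda_k^{1+\beta}>0.$$
Otherwise $x_1^{k+1}\ge\frac12c'\lambda_k^\beta$. In both cases the inequality $x_1^k\ge\frac12c'\lambda_k^\beta$, if true for $k$, is also true for $k+1$. If it failed for all large $k$, the nonnegative sequence $x_1^k$ would eventually increase strictly and tend to $0$, which is impossible. □

**Theorem 5.2.** *Consider the problems (5.1) and the runs of the ESSP method described above.*

(i) *For every $\nu\in(0,1]$ there is such a problem with $C^{1,\nu}$ constraints, satisfying (SC), (P) and (S), for which*
$$\liminf_k\frac{\|x^k-x^*\|}{\lambda_k^{(1+\nu)/2}}>0.$$

(ii) *There is such a problem with one affine and one second-order cone constraint, satisfying (SC) and $\varphi\equiv0$, for which*
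$$\liminf_k\frac{\|x^k-x^*\|}{\lambda_k^{2/3}}>0.$$

*Thus the exponent in Theorem 4.3(ii) is sharp, and the hypothesis that (P) or (S) holds cannot be omitted there.*

*Proof.* (i) Put $\beta:=(1+\nu)/2$ and $q:=1+1/\nu\ge2$, so that $\nu q/2=\beta$. Define
$$\psi(u,v):=\max\Big\{\zeta v-\xi u-\tfrac1q\|(\xi,\zeta)\|^q:\ \zeta\ge0,\ \zeta^{q/2}\le\xi\le1\Big\}.$$
The maximum is taken over a compact convex set and is attained at a unique point $(\xi,\zeta)$. Hence $\psi$ is convex and differentiable, with $\nabla\psi(u,v)=(-\xi,\zeta)$. It satisfies the assumptions made at the beginning of this section.

The optimality conditions for two maximizers $a,a'$, combined with the standard inequality
$$\big\langle\|a\|^{q-2}a-\|a'\|^{q-2}a',\,a-a'\big\rangle\ge2^{2-q}\|a-a'\|^q,$$
show that $\nabla\psi$ is Hölder continuous with exponent $1/(q-1)=\nu$. Since $\nabla\psi(0)=0$, the cone $N$ is generated by $\mathbf e_2$ and $\mathbf e_3$. So (P) and (S) hold.

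Let $t:=\frac14(1+2^{q/2})^{-1}$ and $\lambda\le1$, and suppose that $0\le u\le(t\lambda)^\beta$ and $\lambda/2\le v\le2\lambda$. The point with $\xi=(t\lambda)^\beta$ and $\zeta=(t\lambda)^\nu$ is admissible and has $\xi\le\zeta$. Therefore
$$\psi(u,v)\ge\tfrac12\lambda(t\lambda)^\nu-(1+2^{q/2})(t\lambda)^{1+\nu}=\tfrac14\lambda(t\lambda)^\nu.$$
At the maximizer, on the other hand, $\psi(u,v)\le\zeta v\le2\lambda\zeta$. Thus the maximizer satisfies $\zeta\ge(t\lambda)^\nu/8$ and $\xi\ge\zeta^{q/2}\ge8^{-q/2}(t\lambda)^\beta$. Hence (5.2) holds with $c:=8^{-q/2}t^\beta$, and Lemma 5.1 applies.

(ii) Let $\psi(u,v):=\sqrt{u^2+v^2}-u$. Its subgradients lie in the disc of radius $1$ centered at $(-1,0)$, and $0\in\partial\psi(0)$. Both constraints are sublinear, so $\varphi\equiv0$. If $0\le u\le\frac14\lambda^{2/3}$, $\lambda/2\le v\le2\lambda$ and $\lambda$ is small, then $u^2+v^2\le\frac18\lambda^{4/3}$, and
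$$\xi=1-\frac u{\sqrt{u^2+v^2}}\ge\frac{v^2}{2(u^2+v^2)}\ge\lambda^{2/3}.$$
Hence (5.2) holds with $\beta=\frac23$ and $c=\frac14$, and Lemma 5.1 applies again. □

Letting $\nu\downarrow0$ in part (i) shows that the exponent $\frac12$ in Theorem 4.3(i) cannot be increased either.
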